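# The best possible validity curve for distribution-free calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The validity curve of a calibration method gives, for every $\varepsilon$, the probability that a prediction is miscalibrated by at most $\varepsilon$. In experiments, the curves of standard methods cross one another. We ask whether a best curve exists, and show that in the minimax sense it does. Suppose that $n$ points are available, and that the Brier score may exceed that of the best monotone recalibration by $\delta$. Up to universal constants, the smallest probability of miscalibration above $\varepsilon$ that can be guaranteed for all distributions is
$$\min\left\{1,\ \frac{e^{-n\delta\varepsilon^2}}{n^2\delta\varepsilon^4}\right\}.$$
One method attains this at all $\varepsilon$ simultaneously: isotonic regression, computed by recursive splitting and stopped early. It uses the same labels to choose the bins and to estimate their biases. Neither uniform-mass binning nor full isotonic regression is optimal. The curve also yields the minimax rates for marginal calibration, conditional calibration and every $\ell_p$ calibration error, with a change of regime at $p=4$.

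## 1 Introduction

In post-hoc calibration, we are given a scoring function $g:\mathcal X\to[0,1]$ and an i.i.d. sample $\mathcal D_n=\{(X_i,Y_i)\}_{i\in[n]}$ from a distribution $P$ on $\mathcal X\times\{0,1\}$. A calibrator $H$ turns these into a predictor $h=H(g,\mathcal D_n)$, whose outputs should match the frequency of $Y=1$ on new data. A guarantee is distribution-free (DF) if it holds for every $g$ and $P$.

Let $(X,Y)$ be an independent test point. Its miscalibration is
$$\operatorname{err}(X)=\big|\mathbb E[Y\mid h(X)]-h(X)\big|,$$
where the conditional expectation treats $h$ as fixed. Gupta and Ramdas (2021) proposed assessing a calibrator through the entire distribution of this quantity.

**Definition 1 (Validity curve).** The validity curve is $V(\varepsilon)=\Pr(\operatorname{err}(X)\le\varepsilon)$, with the probability taken over $\mathcal D_n$ and $X$.

We also use their three summary notions.

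- $H$ is *$(\varepsilon,\alpha)$-marginally calibrated* if $V(\varepsilon)\ge1-\alpha$ for all $g,P$.
- $H$ is *$(\varepsilon,\alpha)$-conditionally calibrated* if, for all $g,P$, with probability at least $1-\alpha$ over $\mathcal D_n$, no value of $h$ is miscalibrated by more than $\varepsilon$.
- The *expected calibration error* is $\ell_p\text{-ECE}(h)=(\mathbb E_X\operatorname{err}(X)^p)^{1/p}$.

Predicting the overall label mean does very well on all of these criteria and discards the information in $g$. Calibrators should therefore be compared at equal accuracy.

**Definition 2 (Accuracy).** The regret of $h$ is
$$\operatorname{Reg}(h)=\mathbb E(Y-h(X))^2-\inf_\varphi\mathbb E(Y-\varphi(g(X)))^2,$$
where $\varphi:[0,1]\to[0,1]$ ranges over nondecreasing functions. A calibrator is *$\delta$-accurate* if $\mathbb E_{\mathcal D_n}\operatorname{Reg}(h)\le\delta$ for all $g,P$.

We do not assume that $\mathbb E[Y\mid g(X)]$ is monotone in the score. The smallest achievable order of $\delta$ is $n^{-2/3}$, the classical minimax rate of monotone regression.

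In the experiments of Gupta and Ramdas, isotonic regression and fixed-width binning have good validity curves at small $\varepsilon$, but fail at conditional calibration. Uniform-mass binning does better at large $\varepsilon$. This raises the question studied here:

> *Among $\delta$-accurate calibrators, is there one whose DF validity curve is best at every $\varepsilon$? If so, what is that curve?*

Throughout, $c$ and $C$ are positive universal constants that may change between occurrences.

### 1.1 Prior work on binning

Uniform-mass binning is due to Zadrozny and Elkan (2001). Kumar et al. (2019) and Gupta et al. (2020) analyzed variants that split the sample. Gupta and Ramdas (2021) analyzed the version without splitting, which they call UMD. With $B$ bins, they obtain marginal calibration at $\varepsilon\asymp\sqrt{B\log(2/\alpha)/n}$ and conditional calibration at $\varepsilon\asymp\sqrt{B\log(2B/\alpha)/n}$. Their proof needs bins that ignore the labels, and they suggest isotonic regression and probability estimation trees as targets for future guarantees.

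For isotonic regression (Zadrozny and Elkan, 2002), van der Laan et al. (2023) proved an ECE bound of order $n^{-1/3}$ under a bounded-variation assumption. Rossellini et al. (2026) removed the assumption, at a slower rate.

The trade-off between accuracy and *average* calibration error has been studied before. The closest work is by Sun et al. (2023). Under monotonicity and smoothness, they balance a squared calibration error of roughly $B/n$ against a sharpness loss of $B^{-2}$. Setting $\delta=B^{-2}$ gives the scale $(n^2\delta)^{-1/4}$, which is also the typical miscalibration on our curve. Hu et al. (2026) study optimal recalibration in the online setting. We are not aware of earlier work that determines the tail of the miscalibration, or the accuracy that conditional calibration costs.

The splitting rule that we use is not new. It is isotonic recursive partitioning (Luss et al., 2012), whose intermediate fits were proposed as regularized estimators, and which Berta et al. (2024) applied to calibration. Geometrically, it is the chord rule for approximating a convex curve (Ramer, 1972; Douglas and Peucker, 1973; Rote, 1992).

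### 1.2 Our contribution

Define
$$\Psi_{n,\delta}(\varepsilon)=\min\left\{1,\ \frac{e^{-n\delta\varepsilon^2}}{n^2\delta\varepsilon^4}\right\}.$$
For $Cn^{-2/3}\le\delta\le c$ and $0<\varepsilon\le c$, we prove that
$$c\,\Psi_{n,\delta}(C\varepsilon)\ \le\ \inf_{H\ \delta\text{-accurate}}\ \sup_{g,P}\ \big(1-V(\varepsilon)\big)\ \le\ C\,\Psi_{n,\delta}(c\varepsilon).\tag{1}$$

The upper bound is attained by a deterministic calibrator that does not depend on $\varepsilon$. It needs no sample splitting and no continuity assumption. The lower bound covers all calibrators, including those that randomize or do not use intervals.

The optimal curve has a long polynomial stretch. At a fixed number of bins, lowering the marginal failure probability to $\alpha$ costs a factor $\sqrt{\log(1/\alpha)}$. At fixed accuracy, the optimal error grows like $\alpha^{-1/4}$ until $\alpha$ reaches $\delta$. At the best accuracy, $\delta\asymp n^{-2/3}$, the typical miscalibration has order $n^{-1/3}$ and the largest has order $n^{-1/6}$. Neither can be improved.

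**Organization.** Section 2 shows that UMD and isotonic regression fall short of (1). Section 3 presents the upper bound (Theorem 1), and Section 4 the lower bound (Theorem 2). All proofs are in Appendix A.

## 2 Uniform-mass binning and isotonic regression are suboptimal

**Proposition 1.**

(a) Suppose that UMD with $B\le n/2$ bins is $\delta$-accurate. Then $B\ge1/(6\delta)$ and $\delta\ge1/(7\sqrt n)$. Moreover, for some $g,P$,
$$1-V\Big(\frac1{10\sqrt{n\delta}}\Big)\ge\frac1{12}.$$

(b) Let $n\ge4096$ and $0<\varepsilon\le1/192$. For some $g,P$, isotonic regression has
$$1-V(\varepsilon)\ge c\min\Big\{1,\frac1{n\varepsilon^3}\Big\}.$$

The two methods fail for different reasons. UMD cannot see where the label frequency changes, so it needs small bins everywhere. A constant fraction of its predictions are then off by order $(n\delta)^{-1/2}$. For an optimal calibrator, this is the error of the *worst* prediction.

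Isotonic regression does see where the frequency changes, but it keeps small bins that contribute little accuracy. Its tail is at least of order $(n^{-1/3}/\varepsilon)^3$. At $\delta\asymp n^{-2/3}$, the optimal tail is at most of order $(n^{-1/3}/\varepsilon)^4$, with a Gaussian cutoff at $n^{-1/6}$.

## 3 Distribution-free analysis of stopped isotonic binning

An informal calculation explains the shape of $\Psi$. Consider $K$ groups, each of mass $q$, whose label frequencies are about $1/K$ apart. Merging neighboring groups costs about $Kq\cdot K^{-2}$ in Brier score. A $\delta$-accurate calibrator must therefore keep them separate once $q$ is a large multiple of $K\delta$. Their frequencies can only be estimated to within $\varepsilon\approx(nq)^{-1/2}$. Thus a total mass
$$Kq\approx\frac{q^2}\delta\approx\frac1{n^2\delta\varepsilon^4}$$
is miscalibrated by about $\varepsilon$. When $K=1$, the mass $q\approx\delta$ can shrink no further, and the tail becomes Gaussian.

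This suggests creating a bin only when its mass, multiplied by the change in frequency that it reveals, is at least $\delta$. The following algorithm does this with the threshold $a\approx n\delta$.

---

**Algorithm 1: Stopped isotonic binning (SIB)**

**Input:** $g$, $\mathcal D_n$, and a threshold $0<a\le n$.

1. Sort the scores $g(X_i)$ as $S_{(1)}\le\dots\le S_{(n)}$, with labels $Y_{(1)},\dots,Y_{(n)}$. The admissible cuts are $\mathcal K=\{0,n\}\cup\{k:S_{(k)}<S_{(k+1)}\}$.
2. Start with the single block of indices $(0,n]$.
3. For a block $(l,r]$ with label mean $v$, compute
$$\operatorname{gain}(k)=\sum_{i=l+1}^k\big(v-Y_{(i)}\big),\qquad k\in\mathcal K\cap[l,r].$$
If the largest gain is at least $a$, cut at the smallest maximizer and repeat this step on both parts.
4. Let $0=k_0<\dots<k_B=n$ be the final cuts, and let $v_b$ be the label mean on $(k_{b-1},k_b]$.

**Output:** $h(x)=v_b$ when $S_{(k_{b-1})}<g(x)\le S_{(k_b)}$, with the two outermost endpoints replaced by $-\infty$ and $+\infty$.

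---

As $a\downarrow0$, SIB becomes isotonic regression. Its cuts are placed where the labels look most extreme, so the labels within a bin are no longer conditionally i.i.d. The Markov property of order statistics, which underlies the analysis of UMD, is therefore unavailable.

**Reduction to uniform scores.** Let $F$ be the distribution function of $g(X)$, and let $\eta(s)=\mathbb E[Y\mid g(X)=s]$. For the analysis, we generate each score as $F^{-1}(U)$, with $U$ uniform on $(0,1)$, and its label as $\text{Bernoulli}(\eta(F^{-1}(U)))$. Since $F^{-1}(U)\le s$ exactly when $U\le F(s)$, every bin becomes an interval of $U$-values. This representation allows ties and does not change the algorithm.

For an interval $I\subseteq[0,1]$, write $Q(I)=\Pr(U\in I,Y=1)$. Let $P_n(I)$ and $Q_n(I)$ be the empirical versions of $|I|$ and $Q(I)$, and put
$$\Delta(I)=\big|P_n(I)-|I|\big|+\big|Q_n(I)-Q(I)\big|.$$

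### 3.1 Key lemmas on the sizes of the bins

The first lemma is deterministic. It uses the accounting of length times slope range familiar from convex approximation (Rote, 1992). Write $n_b=k_b-k_{b-1}$ and $T_u(k)=\sum_{i\le k}(Y_{(i)}-u)$.

**Lemma 1.** There are levels $0=u_0\le u_1\le\dots\le u_B=1$ such that:

(a) $k_b$ minimizes $T_{u_b}$ over $\mathcal K$, for $0\le b\le B$;

(b) $u_{b-1}\le v_b\le u_b$ for every $b\in[B]$, and $v_1<\dots<v_B$;

(c) $n_b(u_b-u_{b-1})\ge a$ for every $b\in[B]$;

(d) for every $u$, the index $k(u)=\#\{i:h(X_i)\le u\}$ satisfies $T_u(k(u))\le\min_{\mathcal K}T_u+a$.

Summing (c) gives
$$\sum_{b=1}^B\frac1{n_b}\le\frac1a.\tag{2}$$
Thus the $j$-th smallest bin holds at least $ja$ points, and $B\le\sqrt{n/a}$ by the Cauchy–Schwarz inequality.

The second lemma controls all bins that could contain a given point.

**Lemma 2.** For $x\in[0,1]$ and $\mu>0$, let
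$$Z(x,\mu)=\sup_I\frac{\Delta(I)}{\max\{|I|,\mu\}},$$
where $I$ ranges over subintervals of $[0,1]$ whose closure contains $x$. For $0<z\le1$,
$$\Pr(Z(x,\mu)>z)\le Ce^{-cn\mu z^2}.$$

These two lemmas alone would leave logarithmic factors. Although small bins are few, the algorithm might place them wherever the noise happens to be largest. The next lemma rules this out: the places where small bins are likely to occur are determined by the distribution.

**Lemma 3.** Suppose $n^{1/3}\le a\le n$. Let $N(x)$ be the number of calibration points in the bin containing $x\in(0,1)$. There is a nonrandom positive function $\mu$, depending on $g,P,n,a$, such that
$$\int_0^1\frac{dx}{\mu(x)^2}\le\frac{1600\,n}a$$
and, for all $x\in(0,1)$ and $y\ge1$,
$$\Pr\Big(N(x)<\frac{n\mu(x)}{100y}\Big)\le Ce^{-cy^2}.$$

### 3.2 Main results

**Theorem 1.** Let $n^{1/3}\le a\le n$. For every $g$ and $P$, SIB has the following properties.

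(a) For every $\varepsilon>0$,
$$1-V(\varepsilon)\le\frac{Ce^{-ca\varepsilon^2}}{na\varepsilon^4}.$$

(b) For every $\alpha\in(0,1)$, it is $(\varepsilon,\alpha)$-conditionally calibrated with $\varepsilon=C\sqrt{\log(2/\alpha)/a}$.

(c) $\mathbb E\big[\ell_4\text{-ECE}(h)^4\big]\le C/(na)$.

(d) $\mathbb E\operatorname{Reg}(h)\le4a/n+Cn^{-2/3}$.

Taking $a=n\delta/8$ gives the upper bound in (1). In outline, Lemma 3 says that the bin of $x$ holds at least of order $n\mu(x)$ points. By Lemma 2, its error is then at most of order $(n\mu(x))^{-1/2}$. The fourth power of this quantity is what Lemma 3 allows us to integrate.

Part (b) has no dependence on the number of bins. Up to a constant, all bins together satisfy the Hoeffding bound for one bin of $a$ points, even though the labels were used to choose them. A target $(\varepsilon,\alpha)$ for conditional calibration therefore suggests
$$a\asymp\max\{n^{1/3},\ \log(2/\alpha)/\varepsilon^2\}.$$
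The choice $a=n^{1/3}$ gives the minimax regret $n^{-2/3}$ together with a DF ECE bound of order $n^{-1/3}$, with no logarithmic factors.

## 4 No calibrator has a better validity curve

The lower bound needs less than $\delta$-accuracy. It suffices that the calibrator be nearly as accurate as the score it was given.

**Theorem 2.** Let $n^{-2/3}\le\delta\le1/500$ and $0<\varepsilon\le1/192$. Let $H$ be any calibrator, possibly randomized during training or prediction, such that
$$\mathbb E(Y-h(X))^2\le\mathbb E(Y-g(X))^2+\delta\qquad\text{for all }g,P,$$
where the left side also averages over $\mathcal D_n$. Then:

(a) for some $g,P$, we have $1-V(\varepsilon)\ge c\,\Psi_{n,\delta}(C\varepsilon)$;

(b) if $H$ is $(\varepsilon,\alpha)$-conditionally calibrated, then $\alpha\ge\frac1{16}e^{-Cn\delta\varepsilon^2}$.

In the hard instances, $\mathbb E[Y\mid g(X)]$ is increasing and Lipschitz in the score. Assuming these properties would not improve the curve.

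**Corollary 1.** Let $Cn^{-2/3}\le\delta\le c$. The best DF guarantees among $\delta$-accurate calibrators have the following orders. SIB with $a=n\delta/8$ attains all of them. In the last row, the constants may depend on $p$.

| Criterion | Optimal order | At $\delta\asymp n^{-2/3}$ |
|---|---|---|
| Marginal $\varepsilon$, for $\delta\le\alpha\le c$ | $(n^2\delta\alpha)^{-1/4}$ | $n^{-1/3}\alpha^{-1/4}$ |
| Conditional $\varepsilon$, for $e^{-n\delta}\le\alpha\le1/32$ | $\sqrt{\log(1/\alpha)/(n\delta)}$ | $n^{-1/6}\sqrt{\log(1/\alpha)}$ |
| $(\mathbb E\,\ell_p\text{-ECE}^p)^{1/p}$, for $1\le p\le4$ | $(n^2\delta)^{-1/4}$ | $n^{-1/3}$ |
| $(\mathbb E\,\ell_p\text{-ECE}^p)^{1/p}$, for $4<p<\infty$ | $\delta^{1/p}(n\delta)^{-1/2}$ | $n^{-1/6-2/(3p)}$ |

## 5 Conclusion

At a given accuracy, there is a best DF validity curve up to constants, and a simple probability estimation tree attains it. One therefore need not choose between good typical calibration and good worst-case calibration. The two do have different optimal rates, and the $\ell_p$ errors begin to move from one to the other at $p=4$.

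Our results are worst-case statements. We have not optimized their constants or run experiments. Finding constants sharp enough to compare with empirical validity plots remains open, as does the optimal curve for more than two classes.

## References

- E. Berta, F. Bach, and M. I. Jordan. Classifier calibration with ROC-regularized isotonic regression. *AISTATS*, 2024.
- D. Douglas and T. Peucker. Algorithms for the reduction of the number of points required to represent a digitized line or its caricature. *The Canadian Cartographer*, 10, 1973.
- C. Gupta, A. Podkopaev, and A. Ramdas. Distribution-free binary classification: prediction sets, confidence intervals and calibration. *NeurIPS*, 2020.
- C. Gupta and A. Ramdas. Distribution-free calibration guarantees for histogram binning without sample splitting. *ICML*, 2021. arXiv:2105.04656.
- L. Hu, K. Tian, and C. Yang. Optimal recalibration of an online predictor. arXiv:2607.19689, 2026.
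- A. Kumar, P. Liang, and T. Ma. Verified uncertainty calibration. *NeurIPS*, 2019.
- R. Luss, S. Rosset, and M. Shahar. Efficient regularized isotonic regression with application to gene–gene interaction search. *Annals of Applied Statistics*, 6, 2012.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1990.
- U. Ramer. An iterative procedure for the polygonal approximation of plane curves. *Computer Graphics and Image Processing*, 1, 1972.
- R. Rossellini, R. F. Barber, Z. Ren, and J. A. Soloff. An analysis of binary isotonic regression: degrees of freedom and implications for calibration. arXiv:2607.27301, 2026.
- G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48, 1992.
- M. Schervish. A general method for comparing probability assessors. *Annals of Statistics*, 17, 1989.
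- Z. Sun, D. Song, and A. Hero. Minimum-risk recalibration of classifiers. *NeurIPS*, 2023. arXiv:2305.10886.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- L. van der Laan, E. Ulloa-Pérez, M. Carone, and A. Luedtke. Causal isotonic calibration for heterogeneous treatment effects. *ICML*, 2023.
- B. Zadrozny and C. Elkan. Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers. *ICML*, 2001.
- B. Zadrozny and C. Elkan. Transforming classifier scores into accurate multiclass probability estimates. *KDD*, 2002.
- C.-H. Zhang. Risk bounds in isotonic regression. *Annals of Statistics*, 30, 2002.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Give level $0$ to the cut $0$ and level $1$ to the cut $n$. They satisfy (a), because the labels lie in $[0,1]$. Give every later cut the mean of the block in which it is made. We argue by induction over the splits.

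Suppose that the endpoints of a block $(l,r]$ have levels $u,u'$ and satisfy (a). Let $v$ be its mean. The inequalities $T_u(r)\ge T_u(l)$ and $T_{u'}(r)\le T_{u'}(l)$ give
$$u\le v\le u'.\tag{3}$$
For admissible $j<l$,
$$T_v(l)-T_v(j)\le T_u(l)-T_u(j)\le0.$$
Likewise, $T_v(j)\ge T_v(r)$ for admissible $j>r$. Since $\operatorname{gain}(k)=T_v(l)-T_v(k)$, a new cut $k$ minimizes $T_v$ within the block, and hence over all of $\mathcal K$. This proves (a), and (3) gives the first part of (b).

Let $v_L,v_R$ be the means of the two new blocks. By (3), $v_L\ge u$ and $v_R\le u'$. Also,
$$a\le\operatorname{gain}(k)=(k-l)(v-v_L)=(r-k)(v_R-v).$$
Thus both new blocks satisfy (c). The initial block satisfies it because $a\le n$.

For $0<b<B$, the cut $k_b$ was the smallest minimizer of $T_{u_b}$ on a range containing $k_{b-1}$. Hence $T_{u_b}(k_{b-1})>T_{u_b}(k_b)$, so $v_b<u_b\le v_{b+1}$. This completes (b).

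The increments of $T_u$ between final cuts are $n_b(v_b-u)$. Since the $v_b$ increase, $k(u)$ minimizes $T_u$ among these cuts. For an admissible $k$ in the final block $b$, the stopping rule gives
$$T_u(k)=T_u(k_{b-1})+(k-k_{b-1})(v_b-u)-\operatorname{gain}(k)\ge\min\{T_u(k_{b-1}),T_u(k_b)\}-a.$$
This proves (d). ∎

### A.2 Proof of Lemma 2

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (Massart, 1990): the empirical distribution function of $M$ i.i.d. real variables is uniformly within $t$ of the true one, except with probability at most $2e^{-2Mt^2}$.

Fix $r>0$ and let $J=[x-r,x+r]\cap[0,1]$. The count $M=nQ_n(J)$ is binomial with mean at most $2nr$. By Bernstein's inequality,
$$|M-nQ(J)|\le nrz/16$$
except with probability $2e^{-cnrz^2}$. On this event, $M\le3nr$.

Given $M$, the counted points are i.i.d. from $Q$ restricted to $J$ and normalized. (If $Q(J)=0$, there is nothing to prove for $Q$.) By DKW, except with a further probability $2e^{-cnrz^2}$,
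$$\big|nQ_n(I)-MQ(I)/Q(J)\big|\le2nrz/16\qquad\text{for all intervals }I\subseteq J.$$
The same argument applies to $P_n$. Consequently,
$$\Pr\Big(\sup_{I\subseteq J}\Delta(I)>rz/2\Big)\le8e^{-cnrz^2}.$$

Apply this with $r=2^j\mu$ for $j\ge0$. Every interval in the definition of $Z$ lies in one such $J$ with $r\le2\max\{|I|,\mu\}$. A union bound over $j$ proves the lemma when $n\mu z^2\ge1$. Otherwise it holds by enlarging $C$. ∎

### A.3 Proof of Lemma 3

Put $\kappa=a/n$, so that $\kappa\le1$ and $n\kappa^{3/2}\ge1$.

**Population cuts.** For $u\in\mathbb R$, let $t_u$ be the smallest minimizer on $[0,1]$ of the continuous function
$$D_u(t)=Q((0,t])-ut.$$
The map $u\mapsto t_u$ is nondecreasing. It equals $0$ for $u\le0$ and $1$ for $u>1$.

On an interval where $F^{-1}$ is constant, $D_u$ is affine, so $t_u$ is not in its interior. Almost surely, no $U_i$ is an endpoint of such an interval. Hence no $t_u$ separates tied scores:
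$$\#\{i:U_i\le t_u\}\in\mathcal K\qquad\text{for all }u.\tag{4}$$

Define $m(x)=\sup\{u\in[-1,2]:t_u\le x\}$, with $\sup\emptyset=-1$. This function is nondecreasing. It equals $-1$ for $x<0$, lies in $[0,1]$ for $0\le x<1$, and equals $2$ for $x\ge1$.

**The scale function.** For $J=[s,t]\subseteq[-1,2]$, write $\operatorname{osc}(J)=m(t)-m(s)$. Call $J$ *heavy* if $|J|\operatorname{osc}(J)>\kappa$.

Choose heavy intervals $J_1,J_2,\dots$ successively. Each must be disjoint from those already chosen, and its length must be at most twice the infimum length of the available heavy intervals. Heavy intervals are longer than $\kappa/3$, so the process stops. Since $\sum_i\operatorname{osc}(J_i)\le3$,
$$\sum_i|J_i|^{-1}\le3/\kappa.$$
Every heavy interval $J$ meets some $J_i$ with $|J_i|\le2|J|$: take the first chosen interval that it meets.

Set
$$\mu(x)=\frac1{10}\min\Big\{\sqrt\kappa,\ \min_i\max\{|J_i|,\operatorname{dist}(x,J_i)\}\Big\}.$$
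Then
$$\int_0^1\mu(x)^{-2}dx\le100\Big(\frac1\kappa+\sum_i\frac5{|J_i|}\Big)\le\frac{1600}\kappa.$$

Fix $x$, and write $\mu=\mu(x)$ and $W=[x-2\mu,x+2\mu]$. If $W$ were heavy, some $J_i$ would have length at most $8\mu$ and distance at most $2\mu$ from $x$. This contradicts the definition of $\mu$. Therefore
$$\operatorname{osc}(W)\le\kappa/(4\mu).\tag{5}$$

**The size of the bin.** Let $z=y\kappa/\mu$. If $z>1/100$, then $N(x)\ge a\ge n\mu/(100y)$ by (2), and we are done.

Suppose $z\le1/100$. By (5), $\operatorname{osc}(W)\le z/4<1$, which forces $W\subseteq[0,1)$. Moreover,
$$n\mu z^2=y^2n\kappa^2/\mu\ge y^2n\kappa^{3/2}\ge y^2.$$
By Lemma 2, $Z(x,\mu)\le z$ except with probability $Ce^{-cy^2}$. We work on this event.

Let $I=(\tau,\tau']$ be the bin containing $x$, and let $b$ be its index. If $|I|\ge\mu$, then $N(x)\ge(1-z)n\mu$, which suffices. If $|I|<\mu$, we bound the levels $u_{b-1}$ and $u_b$ by one-sided averages, as in analyses of isotonic regression (Zhang, 2002).

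Take $u\in[-1,m(x-2\mu))$. Then $t_u\le x-2\mu$, so $J=(t_u,\tau]$ has length at least $\mu$. Writing $J=(t_u,x]\setminus(\tau,x]$ gives
$$\Delta(J)\le z(|J|+\mu)+z\mu\le3z|J|.$$
Minimality of $t_u$ gives $Q(J)\ge u|J|$. Lemma 1(a) and (4) give $Q_n(J)\le u_{b-1}P_n(J)$. Hence $u\le u_{b-1}+3z$. Letting $u$ increase,
$$u_{b-1}\ge m(x-2\mu)-3z.$$

Next take $u\in(m(x+2\mu),2]$ and $J=(\tau',t_u]$. Again $|J|\ge\mu$ and $\Delta(J)\le3z|J|$. This time $Q(J)\le u|J|$ and $Q_n(J)\ge u_bP_n(J)$, so
$$u_b\le m(x+2\mu)+3z.$$

Thus $u_b-u_{b-1}\le7z$, and Lemma 1(c) gives $N(x)\ge a/(7z)=n\mu/(7y)$. ∎

### A.4 Proof of Theorem 1

We retain $\kappa$, $D_u$ and $t_u$ from A.3. By Lemma 1(b), different bins have different predictions. The miscalibration at a point $x$ in bin $I$ with index $b$ is therefore
$$\operatorname{err}(x)=\Big|\frac{Q(I)}{|I|}-v_b\Big|\le\frac{\Delta(I)}{|I|},$$
where we used $Q_n(I)=v_bP_n(I)$. We may assume $\varepsilon\le1$.

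**Parts (a) and (c).** Suppose $N(x)\ge k>0$ and $Z(x,k/2n)\le\varepsilon$. If $|I|<k/2n$, then $P_n(I)<k/n$, a contradiction. Hence $|I|\ge k/2n$ and $\operatorname{err}(x)\le\varepsilon$. By Lemma 2,
$$\Pr(\operatorname{err}(x)>\varepsilon,\ N(x)\ge k)\le Ce^{-ck\varepsilon^2}.\tag{6}$$
Since $N(x)\ge a$ always,
$$\Pr(\operatorname{err}(x)>\varepsilon)\le Ce^{-ca\varepsilon^2}.\tag{7}$$

Put $s=n\mu(x)\varepsilon^2$. For $s\ge1$, apply Lemma 3 with $y=s^{1/3}$, and (6) with $k=n\mu(x)/(100y)$. This gives
$$\Pr(\operatorname{err}(x)>\varepsilon)\le Ce^{-cs^{2/3}},\tag{8}$$
which also holds for $s<1$ after enlarging $C$.

The geometric mean of the bounds (7) and (8) is at most $Cs^{-2}e^{-ca\varepsilon^2}$. Integrating over $x$,
$$1-V(\varepsilon)\le\frac{Ce^{-ca\varepsilon^2}}{n^2\varepsilon^4}\int_0^1\frac{dx}{\mu(x)^2}\le\frac{Ce^{-ca\varepsilon^2}}{na\varepsilon^4}.$$
This is (a). Integrating (8) against $4\varepsilon^3d\varepsilon$ gives $\mathbb E\operatorname{err}(x)^4\le C(n\mu(x))^{-2}$. Integrating this over $x$ gives (c).

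**Part (b).** Let $E$ be the event that some bin has length below $\kappa/2$. Such a bin contains at least $a$ points. It also lies in one of at most $5/\kappa$ fixed intervals of length $3\kappa/4$, starting at multiples of $\kappa/4$. Since $1/\kappa\le a^2$, a Chernoff bound gives
$$\Pr(E)\le5a^2e^{-ca}\le Ce^{-ca/2}.$$

Outside $E$, a single bin with error above $\varepsilon$ gives the set $\{x:\operatorname{err}(x)>\varepsilon\}$ measure at least $\kappa/2$. By Markov's inequality and (a),
$$\Pr\Big(\sup_x\operatorname{err}(x)>\varepsilon\Big)\le\Pr(E)+\frac{Ce^{-ca\varepsilon^2}}{(a\varepsilon^2)^2}.$$
This probability is at most $Ce^{-ca\varepsilon^2}$ when $a\varepsilon^2\ge1$, and trivially so otherwise. Solving for $\varepsilon$ proves (b).

**Part (d).** We use the threshold representation of the Brier score (Schervish, 1989). For $v,w\in[0,1]$, direct integration gives
$$(y-v)^2-(y-w)^2=2\int_0^1(y-u)\big(\mathbf 1\{v\le u\}-\mathbf 1\{w\le u\}\big)du.$$
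Since $h$ is monotone in the score, $\{h\le u\}=\{U\le\tau_u\}$ for some $\tau_u$. The sublevel sets of any monotone competitor are also initial intervals. Therefore
$$\operatorname{Reg}(h)\le2\int_0^1R_u\,du,\qquad R_u=D_u(\tau_u)-D_u(t_u).$$

Let $J_u$ be the half-open interval between $t_u$ and $\tau_u$. By Lemma 1(d) and (4),
$$R_u\le\kappa+\Delta(J_u).\tag{9}$$

Put $\rho=n^{-1/3}$ and $L_u=t_{u+\rho}-t_{u-\rho}$. For $t\ge t_u$, minimality of $t_{u+\rho}$ gives
$$D_u(t)\ge D_u(t_{u+\rho})+\rho(t-t_{u+\rho})\ge D_u(t_u)+\rho(t-t_u-L_u).$$
For $t\le t_u$, the symmetric bound follows from minimality of $t_{u-\rho}$. Thus $R_u\ge\rho(|J_u|-L_u)$. Subtracting this from twice (9),
$$R_u\le2\kappa+\rho L_u+M_u,\qquad M_u=\big(2\Delta(J_u)-\rho|J_u|\big)_+.$$

If $Z(t_u,r)\le\rho/2$, then $M_u\le\rho r$. Lemma 2 gives $\Pr(M_u>\rho r)\le Ce^{-cnr\rho^2}$ for every $r>0$. Hence $\mathbb EM_u\le C/(n\rho)=C\rho^2$.

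Finally, $\int_0^1L_u\,du\le2\rho$, because $0\le t_u\le1$. Combining these bounds gives $\mathbb E\operatorname{Reg}(h)\le4\kappa+C\rho^2$. ∎

### A.5 Proof of Theorem 2

We use a hypercube of distributions, as in Assouad's method (Tsybakov, 2009). Fix an integer $K\ge1$, a mass $0<q\le1/K$, and $\varepsilon\le1/(192K)$. Let $X\in\{0,1,\dots,K\}$, with $\Pr(X=j)=q$ for $j\ge1$.

For $\sigma\in\{-1,1\}^K$, define the scores and label probabilities by
$$g(0)=\eta_\sigma(0)=0,\qquad g(j)=\frac14+\frac j{4K},\qquad\eta_\sigma(j)=g(j)+3\varepsilon\sigma_j\quad(j\ge1).$$
Each $\eta_\sigma$ is increasing, and $\eta_\sigma(j)\in[1/4,3/4]$ for $j\ge1$.

**Lemma 4.** Suppose that a calibrator satisfies $\mathbb E_\sigma(h(X)-\eta_\sigma(X))^2\le q/(400K)$ for all $\sigma$. Then, for some $\sigma$,
$$\Pr\nolimits_\sigma\big(X\ge1,\ \operatorname{err}(X)>\varepsilon\big)\ge\frac{Kq}{16}e^{-192nq\varepsilon^2}.$$

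*Proof.* Regard the fitted $h$ as a Markov kernel, and define
$$w_j(r)=\Pr(X=j\mid h(X)=r),\qquad A_j(h)=\Pr\big(w_j(h(X))\ge1/2\mid X=j\big).$$
For a fixed $h$, neither quantity depends on $\sigma$.

We first show that accuracy keeps the groups apart. Let $\hat\jmath(r)$ be an index whose score is closest to $r$. If $\hat\jmath(h(X))\ne X$, then
$$|h(X)-\eta_\sigma(X)|\ge\frac1{8K}-\frac1{64K}\ge\frac1{10K}.$$
By Markov's inequality, this event has probability at most $Kq/4$. Moreover,
$$\Pr\big(w_X(h(X))<1/2\big)\le2\Pr\big(\hat\jmath(h(X))\ne X\big).$$
To see this, condition on $h$ and on $h(X)=r$. If $w_{\hat\jmath(r)}(r)\ge1/2$, the first event implies the second. Otherwise the second has conditional probability above $1/2$. It follows that
$$\sum_{j=1}^K\mathbb E_\sigma A_j\ge K/2\qquad\text{for every }\sigma.\tag{10}$$

Next, let $\beta_{\sigma,j}(h)=\Pr_\sigma(X=j,\operatorname{err}(X)>\varepsilon\mid h)$, and let $\sigma'$ be $\sigma$ with coordinate $j$ flipped. We have
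$$\mathbb E_\sigma[Y\mid h(X)=r]=\sum_iw_i(r)\eta_\sigma(i).$$
When $w_j(r)\ge1/2$, the flip changes this value by at least $3\varepsilon$. So $r$ cannot be within $\varepsilon$ of both values, and
$$\beta_{\sigma,j}(h)+\beta_{\sigma',j}(h)\ge qA_j(h).\tag{11}$$

Let $f,f'$ be the densities of the sample and the calibrator's random seed under $\sigma,\sigma'$. Then
$$\int\frac{f^2}{f'}\le\Big(1+q\frac{(6\varepsilon)^2}{3/16}\Big)^n\le\Lambda:=e^{192nq\varepsilon^2}.$$
Since $0\le A_j\le1$ and $f^2/\min(f,f')\le f+f^2/f'$, the Cauchy–Schwarz inequality gives
$$(\mathbb E_\sigma A_j)^2\le2\Lambda\int A_j\min(f,f').$$
Together with (11), this yields
$$\mathbb E_\sigma\beta_{\sigma,j}+\mathbb E_{\sigma'}\beta_{\sigma',j}\ge\frac{q(\mathbb E_\sigma A_j)^2}{2\Lambda}.$$
By (10), $\sum_j(\mathbb E_\sigma A_j)^2\ge K/4$. Summing over $j$ and averaging over $\sigma$ proves the lemma. ∎

To prove the theorem, set
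$$\lambda=n\delta\varepsilon^2,\qquad K_*=\min\{\lambda^{-1},\delta^{-1/2}\},\qquad K=\max\{1,\lfloor K_*/192\rfloor\},\qquad q=500K\delta.$$
A minimum is at most the geometric mean, so $K_*\le(n\delta^{3/2}\varepsilon^2)^{-1/2}\le1/\varepsilon$. With the assumed bounds on $\varepsilon$ and $\delta$, this gives $\varepsilon\le1/(192K)$ and $Kq\le1$.

The hypothesis on $H$ implies
$$\mathbb E_\sigma(h-\eta_\sigma)^2\le\delta+9Kq\varepsilon^2\le\frac qK\Big(\frac1{500}+\frac1{4096}\Big)\le\frac q{400K}.$$
Lemma 4 therefore applies. Since $K\ge K_*/384$ and $K\lambda\le\max\{1,\lambda\}$, some $\sigma$ has
$$1-V(\varepsilon)\ge cK^2\delta e^{-CK\lambda}\ge c\min\{1,\delta\lambda^{-2}\}e^{-C\lambda}.\tag{12}$$
Here $\delta\lambda^{-2}=1/(n^2\delta\varepsilon^4)$, and $\lambda\le1$ whenever this quantity is at least one. Thus (12) implies (a).

For (b), take $K=1$ and $q=500\delta$. The hypothesis of Lemma 4 holds by the same calculation. Given $h$, the probability of $\{X=1,\operatorname{err}(X)>\varepsilon\}$ is at most $q$, and it is zero if every value of $h$ is calibrated to within $\varepsilon$. Hence $q\alpha\ge(q/16)e^{-C\lambda}$. ∎

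### A.6 Proof of Corollary 1

Take $a=n\delta/8$. For $\delta\ge Cn^{-2/3}$ we have $a\ge n^{1/3}$, and SIB is $\delta$-accurate by Theorem 1(d). The first three upper bounds follow from parts (a), (b) and (c), using Jensen's inequality when $p<4$. For $p>4$, part (a) gives
$$\mathbb E\operatorname{err}(X)^p\le\frac{Cp}{na}\int_0^\infty\varepsilon^{p-5}e^{-ca\varepsilon^2}d\varepsilon\le C_p\,\delta\,a^{-p/2}.$$

For the lower bounds, let $c_0$ be a sufficiently small constant.

- At $\varepsilon=c_0(n^2\delta\alpha)^{-1/4}$ with $\delta\le\alpha\le c$, we have $\lambda\le1$, and (12) exceeds $\alpha$. This gives the first row.
- The second row follows from Theorem 2(b).
- For the last two rows, use $\mathbb E\operatorname{err}(X)^p\ge\varepsilon^p(1-V(\varepsilon))$. By (12), the tail probability is at least $c$ at $\varepsilon=c_0(n^2\delta)^{-1/4}$, and at least $c\delta$ at $\varepsilon=c_0(n\delta)^{-1/2}$. ∎

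### A.7 Proof of Proposition 1

**Part (a).** Let the score be uniform, and let $Y=\mathbf 1\{g(X)>\theta\}$. The best monotone predictor has zero loss. Draw $\theta$ uniformly from $[0,1]$.

The UMD bins do not depend on $\theta$; let $p_1,\dots,p_B$ be their lengths. If $\theta$ cuts bin $b$ in proportions $t$ and $1-t$, any constant prediction on that bin incurs loss at least $p_bt(1-t)$. The regret averaged over $\theta$ is therefore at least $\sum_bp_b^2/6\ge1/(6B)$. Hence $B\ge1/(6\delta)$.

Now let the labels be fair coins, independent of the uniform scores. The prediction at the test point is an average of $k\le2n/B$ fair coins, and $\operatorname{err}(X)=|h(X)-1/2|$. The expected regret is at least $B/(8n)$. Multiplying the two regret bounds gives $\delta^2\ge1/(48n)$.

Given $k$, the error has second moment $1/(4k)$ and fourth moment at most $3/(4k)^2$. By the Paley–Zygmund inequality, with probability at least $1/12$ it exceeds
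$$\sqrt{\frac1{8k}}\ge\sqrt{\frac B{16n}}\ge\frac1{10\sqrt{n\delta}}.$$

**Part (b).** Use the family in A.5. Let $p_j$, $N_j$ and $\bar Y_j$ be the mass, sample count and label mean of group $j$. Isotonic regression is a weighted projection onto a convex set containing $\eta_\sigma$. Hence, summing over the observed groups,
$$\mathbb E\sum_jN_j(h(j)-\eta_\sigma(j))^2\le\mathbb E\sum_jN_j(\bar Y_j-\eta_\sigma(j))^2\le K/4.$$
Chebyshev's inequality gives $p_j\Pr(N_j<np_j/2)\le4/n$. Therefore
$$\mathbb E_\sigma(h(X)-\eta_\sigma(X))^2\le\frac K{2n}+\frac{4(K+1)}n\le\frac{9K}n.$$

Choose
$$K=\Big\lfloor\min\Big\{\frac1{192\varepsilon},\frac{n^{1/3}}{16}\Big\}\Big\rfloor\ge1,\qquad q=\frac{3600K^2}n.$$
Then $Kq\le1$, $nq\varepsilon^2\le1$, and $9K/n=q/(400K)$. Lemma 4 gives
$$1-V(\varepsilon)\ge\frac{cK^3}n\ge c\min\Big\{1,\frac1{n\varepsilon^3}\Big\}.\qquad∎$$
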